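\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{The Size of the BRAVO Effect\\ in Closed Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variance of the number of service completions at one station of a closed Jackson network with $N\ge2$ stations, $K$ customers and arbitrary irreducible routing between distinct stations. Two single-server stations give the M/M/1/K queue, whose asymptotic output variance drops when the two rates are balanced. This is the BRAVO effect. We determine how large the drop can be in a network.

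For service rates that are non-decreasing in the queue length, the asymptotic index of dispersion equals $\D^-+\kappa(\D^+-\D^-)$. Here $\D^\pm$ are explicit in terms of mean queue lengths and the hitting times of a single customer, and $\kappa\in[0,1]$ is the same for all stations. For balanced single-server networks with $K\ge2$ we prove that
\[
\kappa_0\le\kappa\le2\sqrt{\kappa_0},\qquad \kappa_0=\frac{K-1}{(N+1)(K+N-1)}.
\]
The lower bound is attained if and only if the routing is reversible, and in that case we also find the y-intercept of the stationary variance curve. The known formula for cyclic routing shows that the upper bound has the best possible order.

For any fixed network with finitely many servers per station and $b\ge2$ bottlenecks, we show that $\kappa$ converges, as $K\to\infty$, to a limit between $1/(b+1)$ and $2/\sqrt{b+1}$.
\end{abstract}

\section{Introduction}

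The output of a production or service system is a counting process $\{D(t),\,t\ge0\}$. Its mean determines the throughput $\lambda^*=\lim_{t\to\infty}\E[D(t)]/t$. Its variance curve $v(t)=\Var(D(t))$ says how reliably that throughput is delivered. When the system is an irreducible finite Markov chain,
\[
v(t)=\overline v\,t+\overline b+o(1).
\]
The asymptotic variance rate $\overline v$ does not depend on the initial state. The y-intercept $\overline b$ does, and we write $\overline b_e$ for its stationary value. We call $\D:=\overline v/\lambda^*$ the \emph{index of dispersion}. It equals $1$ for a Poisson process.

For the M/M/1/K queue with unequal arrival and service rates, $\D\to1$ as $K\to\infty$. With equal rates, Nazarathy and Weiss \cite{NW} found
\begin{equation}\label{eq:mm1k}
\D=\frac{2K+1}{3K+3},\qquad \overline b_e=\frac{7K^4+28K^3+37K^2+18K}{180(K+1)^2},
\end{equation}
so that $\D\to2/3$. They named this effect BRAVO (Balancing Reduces Asymptotic Variance of Outputs). Hautphenne, Kerner, Nazarathy and Taylor \cite{HKNT} traced it to the Drazin inverse of the generator. By computing that inverse from mean hitting times, they obtained the linear asymptote at every load. BRAVO has also been established for other single stations; see \cite{AMNW,DLN,GW,NP}.

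The M/M/1/K queue is a closed network in which $K$ customers circulate between two stations. It is therefore natural to ask what balancing achieves with $N$ stations and arbitrary routing. Such networks include open Jackson networks with a cap on the total population. Their throughput follows from the product form of Gordon and Newell \cite{GN}. Their variance rate, however, involves the Drazin inverse of a generator with $\binom{K+N-1}{K}$ states, which is no longer of birth-death type.

For stable open networks the asymptotic variances of flows are explicit \cite{MNS}. For closed networks with more than two stations, the closest earlier results concern rings. Duenyas and Hopp \cite{DH} gave an approximation for cyclic routing. A cycle of identical single servers is equivalent to the totally asymmetric exclusion process with $N$ particles and $K$ holes on a ring. The formula of Derrida, Evans and Mukamel \cite{DEM} for that process reads, in our notation,
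\begin{equation}\label{eq:dem}
\D=\frac{K}{K+N-1}\,\frac{\eta_N\,\eta_K}{\eta_{K+N-1}},\qquad
\eta_k:=\frac{4^{k-1}\big((k-1)!\big)^2}{(2k-1)!}\sim\frac12\sqrt{\frac\pi k}.
\end{equation}
For $K$ at least of order $N$, this decays like $N^{-1/2}$, the rate characteristic of the Kardar--Parisi--Zhang (KPZ) class. Variance formulas for other models on a ring appear in \cite{ADLW,DM,TP}, and the rate $N^{-1/2}$ is proved for the KPZ equation on a circle in \cite{DGK}. These arguments use the geometry of the ring. We know of no earlier determination of the size of the effect for general routing.

In this paper we reduce the problem to the hitting times of a \emph{single} customer. The results are as follows.

\begin{description}
\item[Networks with non-decreasing service rates:] At all loads and populations,
\[
\D=\D^-+\kappa\,(\D^+-\D^-),\qquad 0\le\kappa\le1,
\]
with explicit $\D^\pm$ (Proposition~\ref{prop:id}). The number $\kappa$, which we call the \emph{BRAVO factor}, does not depend on the observed station.

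\item[Balanced single-server networks:] Here $\D^-$ is the index of dispersion with one customer, and $\D^+$ is the average of the $N$ large-population values obtained by making one station the only bottleneck. Thus $\kappa$ is the fraction of the excess variance that survives balancing. Our main result, Proposition~\ref{prop:main}, states that for $K\ge2$ and every irreducible routing matrix,
\[
\kappa_0\le\kappa\le2\sqrt{\kappa_0},\qquad \kappa_0=\frac{K-1}{(N+1)(K+N-1)}.
\]
Equality holds on the left exactly for reversible routing. By \eqref{eq:dem}, the constant $2$ cannot be replaced by one below $\sqrt\pi/2$. So no routing decays more slowly than the KPZ rate. For reversible routing, Proposition~\ref{prop:rev} extends both formulas in \eqref{eq:mm1k}.

\item[Networks with a large population:] Fix a network with finitely many servers per station and $b\ge2$ bottlenecks. As $K\to\infty$, $\kappa$ has a limit between $1/(b+1)$ and $2/\sqrt{b+1}$, and we characterize when the limit is $1/(b+1)$ (Proposition~\ref{prop:large}). With two bottlenecks it is always $1/3$.
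\end{description}

Section~\ref{sec:net} derives the variance formula and two general inequalities for hitting times. Section~\ref{sec:bal} treats balanced networks, and Section~\ref{sec:large} treats large populations. Section~\ref{sec:conc} lists what remains open.

\section{The Closed Jackson Network}\label{sec:net}

There are $N\ge2$ stations and $K\ge1$ customers. When station $i$ holds $k$ customers, it completes services at rate $\mu_ig_i(k)$. We assume throughout that $\mu_i>0$ and that $g_i$ is non-decreasing, with $g_i(0)=0$ and $g_i(1)=1$. A station with $s_i$ servers has $g_i(k)=\min(k,s_i)$. Served customers move according to an irreducible stochastic matrix $P$ with zero diagonal.

A customer alone in the network follows the Markov chain with generator $q_{ij}=\mu_i(P_{ij}-\delta_{ij})$. Let $\nu$ be its stationary distribution. The queue length process $\{Q(t)\}$ lives on $S_K=\{n\in\mathbb Z_+^N:\sum_in_i=K\}$. Its generator and stationary distribution are
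\[
\Lambda f(n)=\sum_{i}g_i(n_i)\sum_jq_{ij}f(n-e_i+e_j),\qquad
\pi_K(n)=\frac1{Z_K}\prod_i\frac{\nu_i^{n_i}}{g_i(1)\cdots g_i(n_i)}.
\]
Here $e_i$ is the $i$th unit vector, and terms containing a factor $g_i(0)$ are always omitted. With $\theta:=Z_{K-1}/Z_K$ we have
\begin{equation}\label{eq:shift}
\pi_K(n+e_i)\,g_i(n_i+1)=\theta\,\nu_i\,\pi_{K-1}(n),\qquad n\in S_{K-1}.
\end{equation}
Fix a station $d$, let $D(t)$ count its service completions, and put $r:=\nu_d\mu_d$. Summing \eqref{eq:shift} gives $\lambda^*=r\theta$.

For the single customer, let $\tau_i$ be the hitting time of station $i$, and set
\[
m_{ji}:=\E_j[\tau_i],\qquad C_{ij}:=m_{ij}+m_{ji}.
\]
Thus $m_{ii}=0$, and $C$ is the matrix of mean commute times. We have
\begin{equation}\label{eq:qm}
(qm)_{ki}=\delta_{ki}/\nu_i-1,
\end{equation}
by first step analysis when $k\neq i$, and then by $\nu q=0$ when $k=i$.

Call a vector \emph{centred} if its entries sum to zero. If $z$ is centred and $f=mz$, then $\nu_k(qf)_k=z_k$, and hence
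\begin{equation}\label{eq:neg}
\sum_{k\ne l}\nu_kq_{kl}(f_l-f_k)^2=-2\sum_k\nu_kf_k(qf)_k=-2z\T mz=-z\T Cz .
\end{equation}
The left side vanishes only for constant $f$, which forces $z=0$. So $z\T Cz<0$ for every centred $z\ne0$.

\subsection{Closed network: Formulas related to the Drazin inverse}

Let $\Lambda^\sharp=\int_0^\infty(e^{\Lambda t}-\mathbf 1\pi_K)\,dt$ be the Drazin inverse of $\Lambda$. We apply it to the function $\beta(n):=\sum_ig_i(n_i)$, whose mean is $\theta$ by \eqref{eq:shift}. The function $h:=\Lambda^\sharp\beta$ satisfies $\Lambda h=\theta-\beta$ and $\pi_Kh=0$. Define
\[
p_i(n):=\nu_i\Big(1+\sum_jq_{ij}\,h(n+e_j)\Big),\qquad n\in S_{K-1}.
\]
Unless we say otherwise, $n$ is drawn from $\pi_{K-1}$, and $p=p(n)$ is regarded as a random vector.

The number $p_i$ measures how much of an extra instant of service at station $i$ is eventually passed on to the whole network. Up to normalization, it plays the role of Cao's realization probability \cite{Cao}. We prove the properties that we need directly.

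\begin{lemma}\label{lem:p}
\begin{itemize}
\item[(i)] For every $n\in S_{K-1}$, $p(n)$ is a probability vector.
\item[(ii)] For every $n\in S_{K-1}$, $h(n+e_j)-(m\,p(n))_j$ does not depend on $j$.
\item[(iii)] For every function $f$ on $S_K$, $\ \E\big[\sum_jp_j(n)f(n+e_j)\big]=\pi_Kf$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The entries sum to one because $\nu q=0$. To see that they are non-negative, put
\[
h_t=\int_0^te^{\Lambda s}\beta\,ds,\qquad a_i(n)=1+\sum_jq_{ij}h_t(n+e_j),
\]
suppressing $t$ in $a_i$. Since $h_t-\theta t\to h$, we have $\nu_ia_i(n)\to p_i(n)$ as $t\to\infty$. The equation $\partial_th_t=\beta+\Lambda h_t$, evaluated at $n+e_j$, reads
\[
\partial_th_t(n+e_j)=\sum_kg_k(n_k)\,a_k(n-e_k+e_j)+\big(g_j(n_j+1)-g_j(n_j)\big)a_j(n).
\]
When $n_k>0$, the rows of $q$ summing to zero gives
\[
\sum_jq_{ij}a_k(n-e_k+e_j)=\sum_{j,l}q_{ij}q_{kl}\,h_t(n-e_k+e_j+e_l)=\sum_lq_{kl}a_i(n-e_k+e_l).
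\]
Therefore
\[
\partial_ta_i(n)=\sum_kg_k(n_k)\sum_lq_{kl}\,a_i(n-e_k+e_l)+\sum_jq_{ij}\big(g_j(n_j+1)-g_j(n_j)\big)a_j(n).
\]
This linear system, indexed by the pairs $(i,n)$, has non-negative off-diagonal coefficients. Its initial values all equal $1$, so its solution stays non-negative.

(ii) Apply $q$ to the vectors $(h(n+e_j))_j$ and $m\,p(n)$. By the definition of $p$ and by \eqref{eq:qm}, both images have $i$th entry $p_i(n)/\nu_i-1$. The kernel of $q$ consists of the constant vectors.

(iii) For $n\in S_K$, equation \eqref{eq:shift} shows that the coefficient of $f(n)$ on the left is
\[
\sum_{j:\,n_j>0}\pi_{K-1}(n-e_j)\,p_j(n-e_j)=\frac{\pi_K(n)}\theta\big(\beta(n)+\Lambda h(n)\big)=\pi_K(n).
\]
\end{proof}

Part (iii) says that adding a customer at a station drawn from $p(n)$ turns $\pi_{K-1}$ into $\pi_K$. Taking $f(n)=n_i$ gives
\[
\overline p_i:=\E[p_i]=\E_{\pi_K}[n_i]-\E_{\pi_{K-1}}[n_i],
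\]
so $\overline p$ is determined by the product form. Each $\overline p_i$ is positive, since the state $Ke_i$ can only be produced by adding a customer at station $i$.

\subsection{Closed network: The asymptotic variance rate}

Define
\[
\D_i:=2rC_{id}+2\delta_{id}-1,\qquad \D^+:=\sum_i\overline p_i\D_i,\qquad \D^-:=\D^+-r\,\overline p\T C\overline p .
\]
By the renewal-reward theorem, $rC_{ij}$ is the mean number of services at $d$ during a commute between $i$ and $j$. It depends on the routing but not on the service rates, and the same is then true of $\D_i$. Proposition~\ref{prop:large} will identify $\D_i$ as the large-population value of $\D$ when $i$ is the only bottleneck.

\begin{proposition}\label{prop:id}
For every closed network with non-decreasing service rates,
\begin{equation}\label{eq:id}
\D=\D^+-r\,\E[p\T Cp]=\D^-+\kappa\,(\D^+-\D^-),\qquad
\kappa:=1-\frac{\E[p\T Cp]}{\overline p\T C\overline p}.
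\end{equation}
The number $\kappa$ lies in $[0,1]$ and does not depend on $d$.
\end{proposition}

\begin{proof}
Put
\begin{equation}\label{eq:H}
H(n):=r\Big(h(n)-\sum_km_{kd}\,n_k\Big),\qquad n\in S_K .
\end{equation}
By \eqref{eq:qm}, $\Lambda$ maps the function $\sum_km_{kd}n_k$ to $g_d(n_d)/\nu_d-\beta(n)$. Hence $\Lambda H(n)=\lambda^*-\mu_dg_d(n_d)$, and $D(t)-\lambda^*t+H(Q(t))$ is a martingale. As $H$ is bounded, $\overline v$ is the stationary mean rate of the squared jumps of this martingale.

Let $n\in S_{K-1}$ and $k\ne l$. By \eqref{eq:shift}, the transition $n+e_k\to n+e_l$ occurs at stationary rate $\theta\pi_{K-1}(n)\nu_kq_{kl}$. By Lemma~\ref{lem:p}(ii), it makes the martingale jump by $\delta_{kd}+r(f_l-f_k)$, where $f=m(p(n)-e_d)$. Expanding the square and using \eqref{eq:neg},
\begin{align*}
\D&=\frac1r\,\E\sum_{k\ne l}\nu_kq_{kl}\big(\delta_{kd}+r(f_l-f_k)\big)^2\\
&=\E\big[1+2(p_d-1)-r(p-e_d)\T C(p-e_d)\big]=\D^+-r\,\E[p\T Cp].
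\end{align*}
This gives \eqref{eq:id}. We have $\kappa\le1$ because $p\ge0$. We have $\kappa\ge0$ because, by \eqref{eq:neg},
\[
\E[p\T Cp]-\overline p\T C\overline p=\E[(p-\overline p)\T C(p-\overline p)]\le0 .
\]
\end{proof}

Two comments on this formula:
\begin{itemize}
\item The amount by which $\D$ falls below $\D^+$ is $r$ times the mean commute time between two stations drawn independently from $p$. So the variance is reduced when the state of the network leaves it uncertain which station is holding up the others.
\item For cyclic routing, $rC_{ij}=1$ whenever $i\ne j$. Then $\D=\E\sum_ip_i^2\in[1/N,1]$ at all loads. For $N=2$ this is a birth-death queue with monotone rates, for which the upper bound is in \cite{NW}.
\end{itemize}

\subsection{Some auxiliary results on hitting times}

We cannot compute $p$ in general, so we compare it with an explicit exchangeable vector. Comparison with an exchangeable model, for the same particle system, was used by Hermon and Salez \cite{HS} to bound the spectral gap.

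The two lemmas below hold for any irreducible finite chain, and $p$ now denotes an arbitrary random probability vector. Let $B$ be a set of $b\ge2$ stations, and put
\[
\overline C:=\frac1{b^2}\sum_{i,j\in B}C_{ij}.
\]
A random vector is \emph{exchangeable on $B$} if it vanishes outside $B$ and its law is invariant under permutations of $B$.

\begin{lemma}\label{lem:exc}
Let $\xi$ be bounded, centred and exchangeable on $B$, with $\sigma^2=\E[\xi_j^2]$ for $j\in B$. Let $p$ be a random probability vector whose mean is uniform on $B$. Then, whatever the dependence between $\xi$ and $p$,
\[
-\E[\xi\T mp]\le\sigma\sqrt b\;\overline C .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a maximal inequality.} Let $j_1,\dots,j_k$ be distinct elements of $B$, let $c_j\ge0$, and put $M=\max_{0\le l\le k}\sum_{a\le l}c_{j_a}\xi_{j_a}$. We claim that
\begin{equation}\label{eq:max}
\E[M^2]\le\sigma^2\sum_{a\le k}c_{j_a}^2 .
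\end{equation}
We use the induction familiar for negatively associated variables \cite{Mat}. Write $j=j_1$. Then $M=\max(0,\,c_j\xi_j+M_1(\xi))$, where $M_1$ is the corresponding maximum for $j_2,\dots,j_k$. It suffices to show that $\E[\xi_jM_1(\xi)]\le0$.

Let $\xi^{ij}$ be $\xi$ with entries $i$ and $j$ interchanged. Since $b\,\xi_j=\sum_{i\in B}(\xi_j-\xi_i)$, exchangeability gives
\[
b\,\E[\xi_jM_1(\xi)]=\frac12\sum_{i\in B}\E\big[(\xi_j-\xi_i)\big(M_1(\xi)-M_1(\xi^{ij})\big)\big].
\]
The function $M_1$ is non-decreasing and does not involve entry $j$. So every term is non-positive, and \eqref{eq:max} follows.

\emph{Step 2: hitting times as an integral over excursions.} Choose $o\in B$ with $\sum_{i\in B}C_{io}\le b\,\overline C$, and put $\Gamma_{ji}=m_{jo}+m_{oi}-m_{ji}$. This vanishes if $i=o$ or $j=o$. Since $\xi$ is centred and has mean zero,
\begin{equation}\label{eq:gam}
-\E[\xi\T mp]=\E[\xi\T\Gamma p].
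\end{equation}
Let $i\ne o$ and start the chain at $j$. The time of the first visit to $i$ after $\tau_o$ has mean $m_{jo}+m_{oi}$. It equals $\tau_i$ if $\tau_o<\tau_i$, and otherwise exceeds $\tau_i$ by a commute between $i$ and $o$. This gives the classical identity \cite[Chapter 2]{AF}
\[
\Prob_j(\tau_i<\tau_o)=\Gamma_{ji}/C_{io}.
\]
Let $\X=\nu_o\sum_{k\ne o}q_{ok}\Prob_k$, a finite measure on paths stopped at $\tau_o$. By \eqref{eq:qm},
\[
\X(\tau_i<\tau_o)=\nu_o(q\Gamma)_{oi}/C_{io}=1/C_{io}.
\]
For $i,j\ne o$, let $A_{ji}$ be the set of stopped paths that visit $j$, and that visit $i$ at or after time $\tau_j$. The strong Markov property at $\tau_j$ yields
\begin{equation}\label{eq:A}
\Gamma_{ji}=C_{io}\,C_{jo}\,\X(A_{ji}).
\end{equation}

\emph{Step 3: a bound valid for every $i$.} Given a stopped path, list the stations of $B\setminus\{o\}$ that it visits in order of first visit. Let $M\ge0$ be the maximum in Step 1 for this list, with $c_j=C_{jo}$. For each $i$, the stations $j\in B\setminus\{o\}$ for which the path lies in $A_{ji}$ form an initial segment of the list. This segment is empty unless the path visits $i$.

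By \eqref{eq:A} and the Cauchy--Schwarz inequality, for each value of $\xi$ and each $i$,
\[
\sum_j\xi_j\Gamma_{ji}\le C_{io}\,\X\big(M\,\mathbf 1_{\{\tau_i<\tau_o\}}\big)\le\sqrt{C_{io}\,\X(M^2)} .
\]
By \eqref{eq:max} and Fubini's theorem,
\[
\E[\X(M^2)]\le\sigma^2\sum_{j\in B\setminus\{o\}}C_{jo}^2\,\X(\tau_j<\tau_o)=\sigma^2\sum_{j\in B}C_{jo}\le\sigma^2b\,\overline C .
\]
A second application of Cauchy--Schwarz gives
\[
\E[\xi\T\Gamma p]\le\Big(\E\sum_ip_iC_{io}\Big)^{1/2}\big(\E[\X(M^2)]\big)^{1/2}\le\overline C^{\,1/2}\big(\sigma^2b\,\overline C\big)^{1/2}.
\]
Together with \eqref{eq:gam}, this proves the lemma.
\end{proof}

Following \cite{CTW}, we consider the \emph{cyclic tour property} of $B$:
\begin{equation}\label{eq:tour}
m_{ij}+m_{jk}+m_{ki}=m_{ik}+m_{kj}+m_{ji}\qquad\text{for all }i,j,k\in B .
\end{equation}
Taking $y=e_i-e_k$ and $z=e_j-e_k$ shows that \eqref{eq:tour} is equivalent to $y\T mz=z\T my$ for all centred $y,z$ supported on $B$. It always holds when $b=2$.

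When $B$ contains every station, \eqref{eq:tour} is equivalent to reversibility of $q$, and hence of $P$. Indeed, with $f=my$ and $\tilde f=mz$ we have $y\T mz=\sum_k\nu_k(qf)_k\tilde f_k$, and $f,\tilde f$ range over all vectors modulo constants.

\begin{lemma}\label{lem:comp}
Let $x$ and $p$ be random probability vectors, with $x$ exchangeable on $B$. Suppose that
\begin{equation}\label{eq:orth}
\E[p-x]=0,\qquad \E[(p-x)\T mp]=0,\qquad \E[(p-x)\T Cx]=0 .
\end{equation}
Put $\kappa=1-\E[p\T Cp]/\overline C$, and $\kappa_0=b^2\Var(x_j)/(b-1)$ for $j\in B$. Then
\[
\kappa_0\le\kappa\le2\sqrt{(1-1/b)\,\kappa_0}.
\]
Moreover, $\kappa=\kappa_0$ if and only if $p=x$ almost surely, and this is the case whenever \eqref{eq:tour} holds.
\end{lemma}

\begin{proof}
The common mean $\overline p$ of $x$ and $p$ is uniform on $B$, so $p$ is supported on $B$. Put $\xi=x-\overline p$ and $\zeta=p-x$.

For distinct $i,j\in B$ we have $\Cov(x_i,x_j)=-\Var(x_j)/(b-1)$. Hence $\E[x\T Cx]=(1-\kappa_0)\overline C$. The third relation in \eqref{eq:orth} then gives
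\[
(\kappa-\kappa_0)\,\overline C=-\E[\zeta\T C\zeta].
\]
By \eqref{eq:neg}, this is non-negative, and it vanishes exactly when $\zeta=0$ almost surely.

For the upper bound, the second relation in \eqref{eq:orth} makes $\kappa$ linear in $p$:
\[
\kappa\,\overline C=2\big(\overline p\T m\overline p-\E[p\T mp]\big)=2\big(\overline p\T m\overline p-\E[x\T mp]\big)=-2\,\E[\xi\T mp].
\]
Lemma~\ref{lem:exc}, with $\sigma^2=(b-1)\kappa_0/b^2$, gives the bound.

Finally, suppose that \eqref{eq:tour} holds. Since $\E[\zeta]=0$, the third relation becomes $2\E[\zeta\T m\xi]=\E[\zeta\T C\xi]=0$, and the second becomes $\E[\zeta\T m(\xi+\zeta)]=0$. Thus $\E[\zeta\T m\zeta]=0$, and $\zeta=0$ by \eqref{eq:neg}.
\end{proof}

The linearization in this proof has a counterpart on the line, where current variances are expressed through the first absolute moment of a second class particle \cite{BS}.

\section{The Balanced Single-Server Network}\label{sec:bal}

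In this section every station has one server, and the network is \emph{balanced}: $\nu_i=1/N$ for all $i$. Equivalently, all servers have the same utilization. Any irreducible $P$ is balanced by taking $(\mu_i)$ proportional to its stationary distribution.

Now $\pi_K$ is uniform on $S_K$ and $\theta=NK/(K+N-1)$. The uniform distribution is the law of the counts after $K$ draws from a P\'olya urn that starts with one ball per station. In particular,
\begin{equation}\label{eq:cov}
\Cov_{\pi_K}(n_i,n_j)=\frac{K(K+N)}{N(N+1)}\Big(\delta_{ij}-\frac1N\Big).
\end{equation}
Also $\overline p_i=1/N$, so $\D^\pm$ do not depend on $K$. For $K=1$ the vector $p$ is deterministic, and $\D=\D^-$.

\subsection{Balanced network: The BRAVO factor}

\begin{proposition}\label{prop:main}
Consider a balanced single-server network with $N\ge2$, $K\ge2$ and any irreducible routing matrix $P$. Then
\[
\kappa_0\le\kappa\le2\sqrt{(1-1/N)\,\kappa_0},\qquad \kappa_0:=\frac{K-1}{(N+1)(K+N-1)} .
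\]
Further, $\kappa=\kappa_0$ if and only if $P$ is reversible, and in that case $p_i(n)=(n_i+1)/(K+N-1)$.
\end{proposition}

\begin{proof}
For $n\in S_{K-1}$ let $x_i(n)=(n_i+1)/(K+N-1)$. This is the distribution of the next draw from the urn. So $x$ is exchangeable and, like $p$, turns $\pi_{K-1}$ into $\pi_K$. By Lemma~\ref{lem:p}(iii),
\begin{equation}\label{eq:key}
\E\Big[\sum_j(p_j-x_j)f(n+e_j)\Big]=0\qquad\text{for every function $f$ on }S_K .
\end{equation}
Since $p-x$ is centred, any part of $f(n+e_j)$ that does not depend on $j$ drops out. We make three choices of $f$.
\begin{itemize}
\item The choice $f(n)=n_i$ gives $\E[p-x]=0$.
\item The choice $f=h$ gives $\E[(p-x)\T mp]=0$, by Lemma~\ref{lem:p}(ii).
\item For $f(n)=\frac12n\T Cn$ we have $f(n+e_j)=f(n)+(Cn)_j$. This gives $\E[(p-x)\T Cn]=0$, and with the first relation, $\E[(p-x)\T Cx]=0$.
\end{itemize}
Thus Lemma~\ref{lem:comp} applies with $B$ the set of all stations. By \eqref{eq:cov} with $K-1$ in place of $K$, its constant $\kappa_0$ has the stated value. This proves the bounds, and shows that $p=x$ for reversible $P$.

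Conversely, suppose that $\kappa=\kappa_0$. Then $p=x$ on all of $S_{K-1}$. Fix $\tilde n\in S_{K-2}$ and consider the symmetric matrix $F_{jl}=h(\tilde n+e_j+e_l)$. For centred $y$ and $z$, Lemma~\ref{lem:p}(ii) gives
\[
y\T Fz=\sum_lz_l\;y\T m\,x(\tilde n+e_l)=\frac{y\T mz}{K+N-1}.
\]
Hence \eqref{eq:tour} holds, and $P$ is reversible.
\end{proof}

We add three comments:
\begin{itemize}
\item For cyclic routing, $\D^+=1$ and $\D^-=1/N$, so $\kappa=(N\D-1)/(N-1)$. By \eqref{eq:dem}, $\kappa/\sqrt{\kappa_0}\to\sqrt\pi/2$ as $N$ and $K$ tend to infinity at any relative speed. The upper bound therefore has the right order in all these regimes.
\item For all $N$, $K$ and $P$, the upper bound is less than $\sqrt{2/3}$. So balancing always removes a fixed share of the excess variance, and it removes almost all of it when $N$ is large.
\item The reduction is relative to the average of the $\D_i$. We do not claim that $\D$ lies below each $\D_i$.
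\end{itemize}

\subsection{Balanced network: The linear asymptote for reversible routing}

A balanced network has reversible routing exactly when $q$ is symmetric. Let $G=q^\sharp$ be the $N\times N$ Drazin inverse of $q$. Its trace is Kemeny's constant, and we write $\overline G=\operatorname{tr}(G)/N$. Define
\[
\varphi_k=\frac{G_{kk}-\overline G}{N+2},\qquad
\psi_{kl}=G_{kl}-\varphi_k-\varphi_l-\frac{\overline G}{N+1},\qquad
u_k=\mu_d\Big(G_{kd}-\frac{K-1}{K+N-1}\,\varphi_k\Big),
\]
and $\Psi=\sum_{k,l}\psi_{kl}^2+\sum_k\psi_{kk}^2$.

\begin{proposition}\label{prop:rev}
For a stationary balanced single-server network with reversible routing and $K\ge2$, we have $v(t)=\overline v\,t+\overline b_e+o(1)$, where
\begin{align*}
\overline v&=\frac{\mu_dK}{K+N-1}\Big(\frac2N-1+2\mu_dG_{dd}+2\mu_d\,\kappa_0\,\overline G\Big),\\
\overline b_e&=\frac{K(K+N)}{N(N+1)}\Big(2u_d-2\sum_ku_k^2-\frac{\mu_d^2\,(K-1)(K+N+1)\,\Psi}{(K+N-1)^2(N+2)(N+3)}\Big).
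\end{align*}
\end{proposition}

\begin{proof}
The matrix $G$ is symmetric with zero row sums, and $m_{ji}=N(G_{ii}-G_{ji})$. Since $r=\mu_d/N$,
\[
\D^+=\frac2N-1+2\mu_d(G_{dd}+\overline G),\qquad \D^+-\D^-=2\mu_d\overline G .
\]
The formula for $\overline v$ now follows from Propositions~\ref{prop:id} and~\ref{prop:main}.

Let $\Lambda_1$ be the matrix of rates of the transitions counted by $D(t)$. By \cite[Section 2]{HKNT},
\[
\overline b_e=-2\pi_K\Lambda_1\Lambda^\sharp\Lambda^\sharp\Lambda_1\mathbf 1 .
\]
Up to an additive constant, $\Lambda^\sharp\Lambda_1\mathbf 1$ is the function $H$ in \eqref{eq:H}. Also $(\pi_K\Lambda_1)(n)=\pi_K(n)\alpha(n)$, where $\alpha(n)=\sum_{l\ne d}q_{dl}\mathbf 1_{\{n_l>0\}}$. By symmetry of $q$, we have $\alpha=\Lambda_1\mathbf 1+\Lambda n_d$. So $\Lambda^\sharp\alpha=H-n_d$ up to a constant. As $\Lambda$ is symmetric and $\pi_K$ is uniform,
\begin{equation}\label{eq:be}
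\overline b_e=2\Cov_{\pi_K}(H,n_d)-2\Var_{\pi_K}(H).
\end{equation}

Let $Y_1,Y_2,\dots$ be the draws from the urn, so that $n=\sum_{a\le K}e_{Y_a}$ has law $\pi_K$. Lemma~\ref{lem:p}(ii), with $p=x$, determines the change in $H$ when one customer moves. It follows that, up to additive constants,
\[
H=\mu_d\Big(\sum_{a\le K}G_{Y_ad}-\frac1{K+N-1}\sum_{a<c\le K}G_{Y_aY_c}\Big)
=u\T n-\frac{\mu_d\,U}{K+N-1},
\]
where $U=\sum_{a<c\le K}U_{ac}$ and $U_{ac}=\psi_{Y_aY_c}$.

The definition of $\psi$ gives $\sum_l\psi_{kl}+\psi_{kk}=0$ for every $k$. The urn rule therefore yields
\[
\E[U_{12}\mid Y_1]=0,\qquad \E[U_{13}\mid Y_1,Y_2]=\frac{U_{12}}{N+2},\qquad
\E[U_{34}\mid Y_1,Y_2]=\frac{2U_{12}}{(N+2)(N+3)},
\]
and $\E[U_{12}^2]=\Psi/(N(N+1))$. By exchangeability, $\E[U\mid Y_a]=0$ for each $a$, so $U$ is uncorrelated with $n$. Moreover,
\begin{align*}
\Var(U)&=\binom K2\Big(1+\frac{2(K-2)}{N+2}+\frac{(K-2)(K-3)}{(N+2)(N+3)}\Big)\E[U_{12}^2]\\
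&=\binom K2\frac{(K+N)(K+N+1)}{(N+2)(N+3)}\,\frac{\Psi}{N(N+1)} .
\end{align*}
The vector $u$ is centred, so \eqref{eq:cov} gives the variance of $u\T n$ and its covariance with $n_d$. Substituting into \eqref{eq:be} completes the proof.
\end{proof}

Two examples illustrate the formulas:
\begin{itemize}
\item For $N=2$ and unit rates, $G_{dd}=\overline G=1/4$, $u=\pm(1/4,-1/4)$ with $u_d=1/4$, and $\Psi=1/3$. This recovers both expressions in \eqref{eq:mm1k}.
\item Take $N=3$, with each customer moving to either of the other stations with probability $1/2$. The values $\D_i$ are $1$, $5/3$ and $5/3$. At balance, $\D\to7/9$ as $K\to\infty$.
\end{itemize}

\section{The Network with a Large Population}\label{sec:large}

We now fix a network with arbitrary loads and $g_i(k)=\min(k,s_i)$, where $s_i<\infty$, and let $K\to\infty$. Put $\gamma=\max_i\nu_i/s_i$. The \emph{bottlenecks} are the stations that attain this maximum. Let $B$ be the set of bottlenecks and $b=|B|$.

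Write a state as $n=(n_B,w)$, where $w$ lists the queue lengths outside $B$, and write $|\cdot|$ for the sum of the entries. Let $\Sigma$ be the simplex of probability vectors on $B$, with uniform probability measure $dz$.

The distribution $\pi_K$ is proportional to $\prod_i\omega_i(n_i)$, where
\[
\omega_i(k)=\frac{(\nu_i/\gamma)^k}{g_i(1)\cdots g_i(k)} .
\]
For $i\notin B$ these weights decay geometrically. For $i\in B$ they are constant on $k\ge s_i$. So the sum of $\prod_{i\in B}\omega_i(n_i)$ over $|n_B|=K-|w|$ is $O(K^{b-1})$ uniformly in $w$, and for fixed $w$ it is asymptotic to a positive multiple of $K^{b-1}$. This gives three facts:
\begin{itemize}
\item[(a)] Under $\pi_K$, $|w|$ has a geometric tail, uniformly in $K$.
\item[(b)] Under $\pi_K$, $n_B/K$ converges in law to the uniform distribution on $\Sigma$.
\item[(c)] Among states with $n_j\ge s_j$ for all $j\in B$, $\pi_K(n)$ depends only on $w$.
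\end{itemize}

\begin{proposition}\label{prop:large}
Consider a fixed network with finitely many servers at each station, and let $K\to\infty$. If $i$ is the only bottleneck, then $\D\to\D_i$. If there are $b\ge2$ bottlenecks, then $\kappa$ converges to a limit $\kappa_\infty$, and
\[
\D\to\frac1b\sum_{i\in B}\D_i-(1-\kappa_\infty)\,r\,\overline C,\qquad
\frac1{b+1}\le\kappa_\infty\le2\sqrt{\frac{b-1}{b(b+1)}} .
\]
Further, $\kappa_\infty=1/(b+1)$ if and only if $B$ has the cyclic tour property \eqref{eq:tour}.
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate form of \eqref{eq:key}.} For $n\in S_{K-1}$, put $x_j(n)=(n_j+1)/(|n_B|+b)$ if $j\in B$, and $x_j(n)=0$ otherwise. Let $\tilde\pi$ be the law obtained from $\pi_{K-1}$ by adding a customer according to $x$.

For $b\ge2$, equation \eqref{eq:shift} gives, for $n\in S_K$,
\[
\frac{\tilde\pi(n)}{\pi_K(n)}=\frac1{\theta\gamma}\sum_{j\in B}\frac{g_j(n_j)}{s_j}\,\frac{n_j}{|n_B|+b-1}=\frac{1-\varepsilon(n)}{\theta\gamma},
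\]
where
\[
\varepsilon(n)=\frac{b-1+\sum_{j\in B}n_j\big(1-g_j(n_j)/s_j\big)}{|n_B|+b-1}.
\]
The sum in the numerator is bounded, and by (b) it vanishes with probability tending to one. Hence $K\varepsilon\to b-1$ in $\pi_K$-probability. Since $K\le(|w|+1)(K-|w|+1)$, the variable $K\varepsilon$ is at most a constant times $|w|+1$. By (a), the convergence therefore also holds in mean.

For $B=\{i\}$, the density is again $(1-\varepsilon)/(\theta\gamma)$, now with $\varepsilon=1-g_i(n_i)/s_i$, and $K\varepsilon\to0$ in mean by (a).

In both cases normalization forces $\theta\gamma=1-\pi_K\varepsilon$. Thus
\[
\sum_n|\tilde\pi(n)-\pi_K(n)|=\frac{\pi_K|\varepsilon-\pi_K\varepsilon|}{1-\pi_K\varepsilon}=o(1/K).
\]
With Lemma~\ref{lem:p}(iii), this gives
\begin{equation}\label{eq:app}
\E\Big[\sum_j(p_j-x_j)f_K(n+e_j)\Big]\to0\qquad\text{whenever }\max_{S_K}|f_K|=O(K).
\end{equation}
Taking $f_K(n)=n_j$ shows that $\overline p$ converges to the uniform distribution on $B$. If $B=\{i\}$, both $\D^+$ and $\D^-$ then tend to $\D_i$, which proves the first assertion. From now on let $b\ge2$.

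\emph{Step 2: subsequential limits.} By compactness, every sequence of populations has a subsequence along which $(x,p)$ converges in law, say to $(x^*,p^*)$. By (a) and (b), $x^*$ is uniform on $\Sigma$. By Step 1, $\E[p^*]=\E[x^*]$, so $p^*$ is supported on $B$.

By Lemma~\ref{lem:p}(i) and (ii), moving one customer changes $h$ by at most $\max_{i,j}m_{ij}$. As $\pi_Kh=0$, we get $\max|h|=O(K)$. So \eqref{eq:app} gives $\E[(p^*-x^*)\T mp^*]=0$.

Next take $f_K(n)=K\phi(n_B/K)$, with $\phi$ smooth on $\mathbb R^B$. Taylor's formula and \eqref{eq:app} give
\begin{equation}\label{eq:weak}
\E[(p^*-x^*)\T\nabla\phi(x^*)]=0 .
\end{equation}
The choice $\phi(z)=\frac12z\T Cz$ supplies the last relation in \eqref{eq:orth}.

Since $\Var(x_j^*)=(b-1)/(b^2(b+1))$, Lemma~\ref{lem:comp} applies to $(x^*,p^*)$ with $\kappa_0=1/(b+1)$. Along the subsequence, $\kappa\to1-\E[(p^*)\T Cp^*]/\overline C$. Hence every limit point of $\kappa$ satisfies the stated bounds, and equals $1/(b+1)$ if \eqref{eq:tour} holds.

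Put $\hat p(z)=\E[p^*\mid x^*=z]$. By the second relation in \eqref{eq:orth}, the limit point equals
\begin{equation}\label{eq:lim}
1-\frac2{\overline C}\int_\Sigma z\T m\,\hat p(z)\,dz .
\end{equation}

\emph{Step 3: $m\hat p$ is a gradient.} The functions $z\mapsto h(Kz,0)/K$ on $\Sigma\cap K^{-1}\mathbb Z^B$ are uniformly bounded and uniformly Lipschitz. Extend them to $\Sigma$ with the same Lipschitz constant. Along a further subsequence they converge uniformly to a Lipschitz function $\hat h$. Moving the customers outside $B$ into $B$ changes $h$ by $O(|w|)$. So by (a), $h(n+e_k)/K-\hat h(x(n))\to0$ boundedly in probability, for each $k$.

Let $j,k\in B$, and let $\phi$ be smooth with compact support in $(0,\infty)^B$. For large $K$, fact (c) permits the summation by parts
\[
\E\Big[\phi\Big(\frac{n_B}K\Big)\big(h(n+e_j)-h(n+e_k)\big)\Big]
=\E\Big[\Big(\phi\Big(\frac{n_B+e_k-e_j}K\Big)-\phi\Big(\frac{n_B}K\Big)\Big)h(n+e_k)\Big].
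\]
Apply Lemma~\ref{lem:p}(ii) on the left and pass to the limit:
\[
\int_\Sigma\phi\,(e_j-e_k)\T m\hat p\,dz=-\int_\Sigma(\partial_j\phi-\partial_k\phi)\,\hat h\,dz .
\]
Hence, for almost every $z\in\Sigma$, the derivative of $\hat h$ in each centred direction $y$ supported on $B$ is
\begin{equation}\label{eq:grad}
\partial_y\hat h(z)=y\T m\,\hat p(z).
\end{equation}

\emph{Step 4: uniqueness and the case of equality.} Equation \eqref{eq:weak} says that
\[
\int_\Sigma(\hat p(z)-z)\T\nabla\phi(z)\,dz=0 .
\]
Only derivatives along $\Sigma$ occur here. The identity extends to Lipschitz $\phi$ on $\Sigma$: extend $\phi$ to the affine hull of $\Sigma$, mollify, and use bounded convergence of the gradients.

Let $(\hat p_1,\hat h_1)$ and $(\hat p_2,\hat h_2)$ arise from two subsequences. Use $\phi=\hat h_1-\hat h_2$ in both identities and subtract. By \eqref{eq:grad},
\[
\int_\Sigma(\hat p_1-\hat p_2)\T m\,(\hat p_1-\hat p_2)\,dz=0 .
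\]
So $\hat p_1=\hat p_2$ almost everywhere, by \eqref{eq:neg}. By \eqref{eq:lim}, $\kappa$ has only one limit point. The limit of $\D$ then follows from \eqref{eq:id}.

If $\kappa_\infty=1/(b+1)$, Lemma~\ref{lem:comp} gives $p^*=x^*$, and \eqref{eq:grad} becomes $\partial_y\hat h(z)=y\T mz$. The symmetry of the mixed second derivatives of $\hat h$ is then exactly \eqref{eq:tour}.
\end{proof}

Three special cases are worth recording:
\begin{itemize}
\item With exactly two bottlenecks $i$ and $j$, whatever the routing,
\[
\D\to\tfrac12(\D_i+\D_j)-\tfrac13\,rC_{ij}.
\]
If the observed station is one of the two, this is $2/3$ of the average of $\D_i$ and $\D_j$. The constant of the M/M/1/K queue thus reappears in all such networks.
\item For reversible routing, \eqref{eq:tour} holds for every $B$, so $\kappa_\infty=1/(b+1)$ whenever $b\ge2$.
\item For a balanced cycle of $b$ single servers, \eqref{eq:dem} gives $\kappa_\infty=(b\eta_b-1)/(b-1)\sim\frac12\sqrt{\pi/b}$. So the order of the upper bound is attained here as well.
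\end{itemize}

\section{Conclusion}\label{sec:conc}

A single number $\kappa$ carries all the information about the variance rates of the station outputs that the product form and single-customer hitting times do not supply. In a balanced single-server network with a large population, it lies between $1/(N+1)$ and a constant times $N^{-1/2}$. Reversible routing attains the lower end, and cyclic routing attains the order of the upper end. Both bounds come from comparing two ways of adding a customer to a stationary network: one given by the Drazin inverse, and one by a P\'olya urn.

Three questions remain open. First, we have not found the best constant in the upper bound, and we do not know whether cyclic routing maximizes $\kappa$ for every $N$ and $K$. Second, for unbalanced networks with a fixed population we have only shown that $0\le\kappa\le1$. A bound of order $(\max_i\overline p_i)^{1/2}$ for single servers would be the natural extension. Third, all service times here are exponential. Our proofs use the product form, so general service times will need a different argument.

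\begin{thebibliography}{99}
\bibitem{AMNW} A. Al Hanbali, M. Mandjes, Y. Nazarathy and W. Whitt. The asymptotic variance of departures in critically loaded queues. \emph{Adv. Appl. Probab.} 43:243--263, 2011.

\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{ADLW} C. Appert-Rolland, B. Derrida, V. Lecomte and F. van Wijland. Universal cumulants of the current in diffusive systems on a ring. \emph{Phys. Rev. E} 78:021122, 2008.

\bibitem{BS} M. Bal\'azs and T. Sepp\"al\"ainen. Exact connections between current fluctuations and the second class particle in a class of deposition models. \emph{J. Stat. Phys.} 127:431--455, 2007.

\bibitem{Cao} X.-R. Cao. Realization probability in closed Jackson queueing networks and its application. \emph{Adv. Appl. Probab.} 19:708--738, 1987.

\bibitem{CTW} D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. \emph{SIAM J. Discrete Math.} 6:363--374, 1993.

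\bibitem{DLN} D. J. Daley, J. S. H. van Leeuwaarden and Y. Nazarathy. BRAVO for many-server QED systems with finite buffers. \emph{Adv. Appl. Probab.} 47:231--250, 2015.

\bibitem{DEM} B. Derrida, M. R. Evans and D. Mukamel. Exact diffusion constant for one-dimensional asymmetric exclusion models. \emph{J. Phys. A} 26:4911--4918, 1993.

\bibitem{DM} B. Derrida and K. Mallick. Exact diffusion constant for the one-dimensional partially asymmetric exclusion model. \emph{J. Phys. A} 30:1031--1046, 1997.

\bibitem{DH} I. Duenyas and W. J. Hopp. Estimating variance of output from cyclic exponential queueing systems. \emph{Queueing Systems} 7:337--353, 1990.

\bibitem{DGK} A. Dunlap, Y. Gu and T. Komorowski. Fluctuation exponents of the KPZ equation on a large torus. arXiv:2111.03650, 2021.

\bibitem{GW} P. W. Glynn and R. J. Wang. A heavy-traffic perspective on departure process variability. \emph{Stochastic Process. Appl.}, 2023.

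\bibitem{GN} W. J. Gordon and G. F. Newell. Closed queuing systems with exponential servers. \emph{Oper. Res.} 15:254--265, 1967.

\bibitem{HKNT} S. Hautphenne, Y. Kerner, Y. Nazarathy and P. Taylor. The second order terms of the variance curves for some queueing output processes. arXiv:1311.0069, 2013.

\bibitem{HS} J. Hermon and J. Salez. A version of Aldous' spectral-gap conjecture for the zero range process. arXiv:1808.00325, 2018.

\bibitem{Mat} P. Matu{\l}a. A note on the almost sure convergence of sums of negatively dependent random variables. \emph{Statist. Probab. Lett.} 15:209--213, 1992.

\bibitem{MNS} S. B. Moka, Y. Nazarathy and W. Scheinhardt. Diffusion parameters of flows in stable multi-class queueing networks. arXiv:1311.5610, revised 2021.

\bibitem{NP} Y. Nazarathy and Z. Palmowski. On busy periods of the critical GI/G/1 queue and BRAVO. arXiv:2203.15456, 2022.

\bibitem{NW} Y. Nazarathy and G. Weiss. The asymptotic variance rate of the output process of finite capacity birth-death queues. \emph{Queueing Systems} 59:135--156, 2008.

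\bibitem{TP} A. A. Trofimova and A. M. Povolotsky. Current statistics in the $q$-boson zero range process. arXiv:2002.03367, 2020.
\end{thebibliography}
\end{document}
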